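\documentclass{siamltex}
\usepackage{amsfonts,amssymb,latexsym,mathtools}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{{\mathcal X}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\yd}{y^\delta}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}

\begin{document}
\title{Order-Optimal Error Estimates for Arnoldi--Tikhonov Regularization without
Low-Rank Approximation of the Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known error estimates for the Arnoldi--Tikhonov method with a general operator ask
that the Arnoldi process approximate the operator in norm. We ask only that the Krylov
subspaces contain an approximation of the solution of optimal order, uniformly in the
number of right-hand sides that are treated simultaneously. This condition is necessary
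for any method that works in these subspaces to be order optimal with the same uniformity.
We show that it is sufficient for Arnoldi--Tikhonov regularization, for every bounded
operator on a Hilbert space. Under a source condition of order $\nu$, a discrepancy
principle with a large enough safety factor then gives the error
$O(\delta^{2\nu/(2\nu+1)})$, after a number of steps that is within a fixed factor of the
smallest possible one. This holds for the standard method when $\nu\le 1/2$, a range that
cannot be enlarged, and for a range restricted variant for every $\nu>0$. Discretization
errors are included. The condition is analyzed for normal operators and for repeated
integration.
\end{abstract}

\section{Introduction}\label{sec1}
Consider the equation
\begin{equation}\label{eq}
Ax=y
\end{equation}
with a bounded linear operator $A$ on a complex Hilbert space $\X$, scaled so that
$\|A\|\le1$. The case of interest is that $A$ has no bounded inverse. The solution $\xh$ is
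to be recovered from data $\yd$. With $|A|=(A^*A)^{1/2}$ and a fixed exponent $s=2\nu>0$,
we assume that
\begin{equation}\label{type}
\xh=|A|^sv,\qquad \|v\|\le\rho,\qquad \|A\xh-\yd\|\le\delta ,
\end{equation}
and we then call $(\xh,\yd)$ a \emph{pair of type $(\rho,\delta)$} for $A$. For
$0<\delta<\rho$ put
\begin{equation}\label{tdef}
t:=(\delta/\rho)^{1/(s+1)},\qquad\mbox{so that}\qquad
\rho t^s=\delta/t=\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)} .
\end{equation}
A method is \emph{order optimal} if its error is at most a constant times $\delta/t$ for
all such pairs; see \cite[Section 3.2]{EHN}.

The Arnoldi--Tikhonov method \cite{CMRS,LR} minimizes a Tikhonov functional over
\[
\K_\ell=\K_\ell(A,\yd):={\rm span}\{\yd,A\yd,\ldots,A^{\ell-1}\yd\}.
\]
It does not use $A^*$. Let $\Pi_\ell$ be the orthogonal projector onto $\K_\ell$. The error
analysis of the method has been based on the quantity
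\[
h_\ell:=\|A-A\Pi_\ell\| ,
\]
evaluated for a discretization of $A$. Ramlau and Reichel \cite{RR} combine results of
Natterer \cite{Na77} and Neubauer \cite{Ne} and bound the error by a discretization term
plus $O(\delta^{2/3})$. They assume that $h_\ell\sim\delta$ and that the discrete solutions
satisfy a source condition with $\nu=1$, uniformly in the discretization. Bianchi,
Donatelli, Furch\`{\i}, and Reichel \cite{BDFR1} obtain the rate $O(\delta^{2i/(2i+1)})$ for
$i$ Tikhonov iterations, again for $h_\ell\sim\delta$ and under a discrete source condition.
A parameter rule without $h_\ell$ is studied in \cite[Section 6]{BDFR2} under an exactness
assumption on the projected problem, and convergence of a randomized version to the
solution of the projected problem is shown in \cite{VBG}. The theory of regularized
projection methods by Plato and Vainikko \cite{PV} allows the weaker requirement
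$h_\ell=O(t^{\max\{s,1\}})$.

Any such requirement is restrictive. If $A$ is not compact, or if $A$ is normal and has a
multiple nonzero eigenvalue, then $h_\ell$ stays away from zero. For compact $A$, it is at
least the $(\ell+1)$st singular value. On the other hand, some assumption is needed, since
$\xh$ may be far from all Krylov subspaces even for exact data \cite{CMN}. Self-adjoint
problems have a separate theory, based on orthogonal polynomials \cite{Ha}.

We replace the requirement on $h_\ell$ by a necessary condition. Call any rule that
returns an element of some $\K_\ell(A,\yd)$ a \emph{Krylov method}. It may be nonlinear,
and it may even use $\xh$. Let $d(t)$ be the least dimension with which some Krylov method
has error at most $M\delta/t$, for any number of simultaneous right-hand sides
(Definition \ref{defd}). Our main result, Theorem \ref{main}, says that if these
dimensions are finite, then Arnoldi--Tikhonov regularization satisfies
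\begin{equation}\label{intro}
\|x_\ell^\delta-\xh\|\le C\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}
\qquad\mbox{for all }\ \ell\ge C'd(t).
\end{equation}
The regularization parameter is given by a discrepancy principle whose safety factor has
to exceed a threshold. The constants and the threshold depend on $A$ only through $M$. For
$\nu\le1/2$ the method is that of \cite{RR}, with $h_\ell$ deleted from the parameter rule.
For $\nu>1/2$ the statement is false for that method, and we prove it for a range
restricted variant. Thus, in the uniform sense just described, Arnoldi--Tikhonov
regularization is order optimal if and only if some Krylov method is. The estimate behind
the case $\nu\le1/2$ also contains the $O(\delta^{2/3})$ bound of \cite{RR}; see Remark
\ref{remh}.

The difficulty is that an element of $\K_\ell$ close to $\xh$ may have a residual far above
$\delta$, so that the Tikhonov functional does not recognize it. The main new step,
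Proposition \ref{improve}, shows that error bounds alone produce elements with error
$O(\delta/t)$ \emph{and} residual $O(\delta)$, at the price of a fixed factor in the
dimension.

Section \ref{sec2} transfers the source condition to a discretized operator. Section
\ref{sec3} defines $d(t)$ and constructs the polynomials we need. The error estimates are
proved in Section \ref{sec4}. Section \ref{sec5} contains examples, all of them analytic,
and Section \ref{sec6} lists what remains open.

\section{Discretization and the source condition}\label{sec2}
Let $\X_n\subset\X$ be a subspace of dimension $n$. Let $A_n$ be an operator on $\X_n$,
extended by zero to $\X_n^\perp$, such that
\[
\|A_n\|\le1,\qquad \|A-A_n\|\le\eta_n ,
\]
and let $y_n^\delta$ be the orthogonal projection of $\yd$ onto $\X_n$. For compact $A$,
Galerkin discretization on nested subspaces with dense union gives $\eta_n\to0$.

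In \cite{RR}, the computed solution is compared with the solution of the discrete
equation, whose source elements have to be assumed bounded in $n$. We avoid this assumption
by keeping the source element $v$ and accepting a small residual.

\begin{proposition}\label{disc}
Let \eqref{type} hold and put $x_n:=|A_n|^sv\in\X_n$. There is a constant $c_s\ge1$,
depending only on $s$, such that
\[
\|\xh-x_n\|\le c_s\rho\,\eta_n^{s/(s+1)},\qquad
\|A_nx_n-y_n^\delta\|\le\delta+c_s\rho\,\eta_n .
\]
\end{proposition}

\begin{proof}
We use a standard Fourier argument; much finer results of this kind are in \cite{AP}. The
operator $H=\left(\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right)$ and its analogue
$H_n$ are self-adjoint contractions, and
$\|e^{i\xi H}-e^{i\xi H_n}\|\le\min\{2,|\xi|\eta_n\}$. Let $\chi$ be smooth, compactly
supported, and equal to one on $[-1,1]$. The Fourier transforms of
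$f_0(\lambda)=|\lambda|^s\chi(\lambda)$ and $f_1(\lambda)=\lambda f_0(\lambda)$ are bounded
by multiples of $(1+|\xi|)^{-1-s}$ and $(1+|\xi|)^{-2-s}$, respectively. Since
$\min\{2,u\}\le2u^{s/(s+1)}$ and $s/(s+1)<s$, Fourier inversion gives
\[
\|f_0(H)-f_0(H_n)\|\le c_s\eta_n^{s/(s+1)},\qquad \|f_1(H)-f_1(H_n)\|\le c_s\eta_n .
\]
Now $|A|^s$ is the upper left block of $f_0(H)$, and $A|A|^s$ is the lower left block of
$f_1(H)$. Finally, $\|A_nx_n-y_n^\delta\|\le\|A_nx_n-\yd\|$.
\end{proof}

Hence $(x_n,y_n^\delta)$ is a pair of type $(\rho,\delta+c_s\rho\eta_n)$ for $A_n$ on
$\X_n$. The estimates below are independent of the dimension and do not require
injectivity. We state them for $A$ and return to $A_n$ in Corollary \ref{cordisc}.

\section{Arnoldi decomposition and polynomial filters}\label{sec3}
After $\ell$ steps, the Arnoldi process started with $\yd$ has produced the relation
\begin{equation}\label{arn}
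AV_\ell=V_{\ell+1}H_{\ell+1,\ell}.
\end{equation}
Here the columns of $V_\ell$ are an orthonormal basis of $\K_\ell$, and $H_{\ell+1,\ell}$ is
a Hessenberg matrix. We define all approximate solutions through the subspaces $\K_\ell$, so
that breakdown needs no separate treatment. We set $\K_0=\{0\}$.

Write $A^{[m]}={\rm diag}(A,\ldots,A)$ for the operator on $\X^m$ that describes
\eqref{eq} with $m$ right-hand sides. The Arnoldi process for $A^{[m]}$ is known as the
global Arnoldi process \cite{JMS}.

\begin{definition}\label{defd}
Let $M\ge1$ and $T>0$. Then $d_M(A;T)$ is the least integer $\ell\ge0$ such that
\begin{equation}\label{oracle}
\dist\bigl(\xh,\K_\ell(A^{[m]},\yd)\bigr)\le M\rho T^s
\end{equation}
for all $m\ge1$, all $\rho>0$, and all pairs $(\xh,\yd)$ of type $(\rho,\rho T^{s+1})$ for
$A^{[m]}$. It is infinite if there is no such integer. We call $A$ \emph{admissible} if,
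for some $M$, the number $d_M(A;T)$ is finite for all $T>0$.
\end{definition}

No Krylov method can guarantee the error $M\delta/t$ for all $m$ with a subspace of
dimension less than $d_M(A;t)$.

The polynomial that realizes \eqref{oracle} depends on the data. We first remove this
dependence. An \emph{$M$-filter at level $T$} is a polynomial $P=p(A)$ with
\begin{equation}\label{filter}
\|P\|\le M/T,\qquad \|(I-AP)|A|^s\|\le MT^s .
\end{equation}
The next result rests on a minimax argument of the kind used to compare worst-case and
ideal GMRES. For normal matrices this goes back to Greenbaum and Gurvits \cite{GG} and
Joubert \cite{Jo}; repeated diagonal blocks are considered by Faber, Liesen, and Tich\'y
\cite{FLT}.

\begin{proposition}\label{linear}
If $d_M(A;T)\le\ell$, then there is an $M$-filter at level $T$ of degree less than $\ell$.
Conversely, such a filter implies $d_{2M}(A;T)\le\ell$. If $A$ is normal and \eqref{oracle}
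is assumed for $m=1$ only, then there is an $(M+1)$-filter at level $T$ of degree less than
$\ell$.
\end{proposition}

\begin{proof}
Let ${\mathcal P}$ be the finite-dimensional space of operators $p(A)$ with $\deg p<\ell$.
For $P\in{\mathcal P}$ and $z=(v,e)\in\X^2$, define
\[
L(P)z:=T^{-s}(I-AP)|A|^sv-TPe .
\]
If $\xh=|A|^sv$ and $\yd=A\xh+T^{s+1}e$, then $\xh-P\yd=T^sL(P)z$. This identity, applied
in each of $m$ components, proves the converse statement. It also shows that
$d_M(A;T)\le\ell$ implies
\begin{equation}\label{avg}
\inf_{P\in{\mathcal P}}\sum_{i=1}^m\|L(P)z_i\|^2\le M^2
\qquad\mbox{whenever}\qquad\sum_{i=1}^m\|z_i\|^2=1 .
\end{equation}

Let $z_1,\ldots,z_m$ be unit vectors and $\gamma=\inf_P\max_i\|L(P)z_i\|^2$. Consider the
set of $\xi\in{\mathbb R}^m$ for which some $P$ satisfies $\|L(P)z_i\|^2\le\xi_i$ for all
$i$. It is convex, since $L$ is affine, and it does not meet the open convex set
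$\{\xi:\max_i\xi_i<\gamma\}$. A separating hyperplane yields weights $\omega_i\ge0$ with
sum one such that $\sum_i\omega_i\|L(P)z_i\|^2\ge\gamma$ for all $P$. Applying \eqref{avg}
to the vectors $\omega_i^{1/2}z_i$ gives
\begin{equation}\label{finite}
\inf_{P\in{\mathcal P}}\max_{1\le i\le m}\|L(P)z_i\|\le M .
\end{equation}
The linear map $P\mapsto L(P)-L(0)$ is injective. There is therefore a finite set $F_0$ of
unit vectors for which $\max_{z\in F_0}\|(L(P)-L(0))z\|$ is a norm on ${\mathcal P}$. For
every finite set $F\supset F_0$ of unit vectors, the set
$\{P:\max_{z\in F}\|L(P)z\|\le M\}$ is then compact, and it is nonempty by \eqref{finite}.
These sets have the finite intersection property. A common element satisfies
$\|L(P)\|\le M$, which implies \eqref{filter}.

Now let $A$ be normal, and let $E$ be its spectral projector for $\{|\lambda|>T\}$. Put
$\widetilde L(P)z:=L(P)(Ez,(I-E)z)$ for $z\in\X$. This operator is a bounded Borel function
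of $A$, and $P\mapsto\widetilde L(P)-\widetilde L(0)$ is injective. Given
$z_1,\ldots,z_m\in\X$ with scalar spectral measures $\mu_i$, write $\mu=\sum_i\mu_i$ and
$\mu_i=g_i\mu$. Up to a $\mu$-null set, the plane is a disjoint union of Borel sets
$\Delta_i$ on which $g_i\ge1/m$. The vector $z=\sum_i(1_{\Delta_i}g_i^{-1/2})(A)z_i$ has the
spectral measure $\mu$. Hence $\|z\|^2=\sum_i\|z_i\|^2$ and
$\|\widetilde L(P)z\|^2=\sum_i\|\widetilde L(P)z_i\|^2$. So \eqref{avg} for $\widetilde L$
follows from the case $m=1$, and we obtain $P=p(A)$ with $\|\widetilde L(P)\|\le M$.

Thus, almost everywhere for the spectral measure of $A$, we have $|p(\lambda)|\le M/T$ if
$|\lambda|\le T$, and $|1-\lambda p(\lambda)|\,|\lambda|^s\le MT^s$ if $|\lambda|>T$. In the
first case $|1-\lambda p(\lambda)|\le M+1$, and in the second case
$|p(\lambda)|\le(M+1)/T$. This gives \eqref{filter} with $M+1$.
\end{proof}

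From now on, let $\T=\{t,2t,4t,\ldots\}$. Our hypothesis is
\begin{equation}\label{hyp}
d_M(A;T)<\infty\qquad\mbox{for all }T\in\T\mbox{ with }T<1 .
\end{equation}
For these $T$, let $P_T$ be an $M$-filter at level $T$ of degree less than $d_M(A;T)$. For
$T\ge1$, the operator $P_T:=0$ is an $M$-filter. Put $R_T:=I-AP_T$. In Sections \ref{sec3}
and \ref{sec4}, the letter $C$ denotes constants that depend only on $M$, $s$, and the
integer $k$ introduced below.

The bounds \eqref{filter} say that $R_T$ is small \emph{on} the large singular directions
of $A$. To estimate residuals we need that little is mapped \emph{into} these directions.
The two properties are different when $A$ does not commute with $|A|$. The following result
derives the second one for a fixed power of $R_T$. One half of its proof is modeled on
Marchaud's inequality between moduli of smoothness \cite[Chapter 2]{DL}.

\begin{proposition}\label{improve}
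Let \eqref{hyp} hold and let $j=\lfloor1/s\rfloor+2$. Then
\begin{equation}\label{key}
\|R_T\|\le2M+1,\qquad \|AR_T^{\,j}\|\le CT\qquad\mbox{for all }T\in\T .
\end{equation}
Moreover, $\|P_t^k|A|^s\|\le Ct^{s-k}$ for every integer $k>s$.
\end{proposition}

\begin{proof}
We use only \eqref{filter} and the fact that $A$ and the operators $P_T$ commute with each
other. Let $E_\mu$ be the spectral projector of $|A|$ for the interval $(\mu,\infty)$. Then
\begin{equation}\label{split}
\|A(I-E_\mu)\|\le\mu,\qquad \|E_\mu z\|\le\|Az\|/\mu,\qquad \|R_TE_\mu\|\le M(T/\mu)^s .
\end{equation}
The first bound in \eqref{key} follows from $R_T=R_TE_T+(I-P_TA)(I-E_T)$.

\emph{Step 1: interaction of different levels.} Let $\theta=s/(s+1)$, and note that
$j\theta>1$. For $T\in\T$, we obtain from \eqref{split} that
\begin{align*}
\|(I-R_U)R_T\|&\le\|I-R_U\|\,\|R_TE_\mu\|+\|R_TP_UA(I-E_\mu)\|&&(U\in\T),\\
\|E_UR_T\|&\le\|R_TE_\mu\|+U^{-1}\|R_TA(I-E_\mu)\|&&(U>0).
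\end{align*}
Both right-hand sides are at most $C((T/\mu)^s+\mu/U)$. The choice
$\mu=T^\theta U^{1-\theta}$ gives
\begin{equation}\label{decay}
\|(I-R_U)R_T\|\le C(T/U)^\theta,\qquad \|E_UR_T\|\le C(T/U)^\theta .
\end{equation}

\emph{Step 2: from the power $j$ to the power $j+1$.} Define
$a_i:=\sup_{T\in\T}\|AR_T^{\,i}\|/T$. These numbers are finite, since
$a_i\le(2M+1)^i/t$. For any $\Lambda\ge1$,
\[
AR_T^{\,j+1}=R_T^{\,j}A(I-E_{\Lambda T})R_T+AR_T^{\,j}E_{\Lambda T}R_T .
\]
By \eqref{split} and \eqref{decay}, with $C$ independent of $\Lambda$,
\begin{equation}\label{up}
a_{j+1}\le C(\Lambda+\Lambda^{-\theta}a_j).
\end{equation}

\emph{Step 3: from the power $j+1$ back to the power $j$.} Any commuting operators $S_U$,
$U\in\T$, that vanish for $U\ge1$ satisfy the telescoping identity
\begin{equation}\label{tele}
I=(I-S_T)+\sum_{U\in\T,\ U\ge T}\bigl[S_U(I-S_{2U})-S_{2U}(I-S_U)\bigr].
\end{equation}
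Take $S_U=(I-R_U^{\,j+1})^j$. As a polynomial in $R_U$, the operator $S_U$ is divisible by
$(I-R_U)^j$, and $I-S_U$ is divisible by $R_U^{\,j+1}$. The quotients have norm at most
$C$. Hence, by \eqref{decay},
\[
\|S_UR_T^{\,j}\|\le C(T/U)^{j\theta},\qquad \|A(I-S_U)\|\le Ca_{j+1}U .
\]
Multiply \eqref{tele} by $AR_T^{\,j}$. Since $j\theta>1$, we get
\[
\|AR_T^{\,j}\|\le Ca_{j+1}\Bigl(T+\sum_{U\in\T,\ U\ge T}U(T/U)^{j\theta}\Bigr)
\le Ca_{j+1}T .
\]
Thus $a_j\le Ca_{j+1}$. Together with \eqref{up}, this gives
$a_j\le C_1(\Lambda+\Lambda^{-\theta}a_j)$, where $C_1\ge1$ depends only on $M$ and $s$.
Choose $\Lambda=(2C_1)^{1/\theta}$. As $a_j$ is finite, it follows that
$a_j\le2C_1\Lambda$. This proves \eqref{key}.

\emph{Step 4: the last assertion.} Use \eqref{tele} with $T=t$ and
$S_U=(I-R_U)^k=A^kP_U^k$. We have $P_t^kS_U=(I-R_t)^kP_U^k$, so
$\|P_t^kS_U\|\le CU^{-k}$. Also $\|(I-S_U)|A|^s\|\le CU^s$, because $I-S_U$ is divisible by
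$R_U$. Therefore
\[
\|P_t^k|A|^s\|\le Ct^{s-k}+C\sum_{U\in\T}U^{s-k}\le Ct^{s-k}.
\]
\end{proof}

\begin{corollary}\label{corQ}
Let \eqref{hyp} hold and put $q:=\lfloor1/s\rfloor+3$. There is a polynomial $Q$ in $A$ of
degree less than $q\,d_M(A;t)$ such that, with $R:=I-AQ$,
\begin{gather*}
\|Q\|\le C/t,\qquad \|R\|\le C,\qquad \|AR\|\le Ct,\\
\|R|A|^s\|\le Ct^s,\qquad \|AR|A|^s\|\le Ct^{s+1},
\end{gather*}
and $\|Q^k|A|^s\|\le Ct^{s-k}$ for every integer $k>s$.
\end{corollary}

\begin{proof}
Take $Q=P_t(I+R_t+\cdots+R_t^{\,j})$. Then $R=R_t^{\,j}R_t$, and the bounds follow from
\eqref{filter} and Proposition \ref{improve}.
\end{proof}

\section{Error estimates for the Arnoldi--Tikhonov method}\label{sec4}
For an integer $k\ge0$ and $\alpha>0$, let $w_{\alpha,\ell}$ minimize
\begin{equation}\label{tik}
J_\alpha(w):=\|A^{k+1}w-\yd\|^2+\alpha\|w\|^2,\qquad w\in\K_\ell ,
\end{equation}
and put $x_{\alpha,\ell}^\delta:=A^kw_{\alpha,\ell}$. By \eqref{arn}, this is a Tikhonov
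problem with the small matrix $H_{\ell+k+1,\ell+k}\cdots H_{\ell+1,\ell}$, and it requires
$\ell+k$ Arnoldi steps. For $k=0$ we have the method of \cite{RR}. For $k\ge1$ the solution
lies in a range restricted Krylov subspace, as in \cite{LR}. The penalty acts on $w$, which
imitates regularization in Hilbert scales \cite{Na84}, with powers of $A$ in the role of
the scale.

Let $\tau>1$ be a safety factor. We define the computed solution $x_\ell^\delta$ as follows.
\begin{enumerate}
\item[(i)] For $k=0$, let $B=A\Pi_\ell$ and
\[
D(\alpha):=\alpha^{3/2}\|(BB^*+\alpha I)^{-3/2}BB^\dagger\yd\| .
\]
This function is continuous and nondecreasing, and it tends to zero with $\alpha$. Put
$\widehat\alpha:=\sup\{\alpha:D(\alpha)\le\tau\delta\}$ and
$x_\ell^\delta:=x_{\widehat\alpha,\ell}^\delta$, where $x_{\infty,\ell}^\delta=0$. This is
the Raus--Gfrerer rule \cite{Gf}. It is used in \cite{Ne,RR} with a multiple of $h_\ell$
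added to $\tau\delta$.
\item[(ii)] For $k\ge1$, let $\widehat w$ be the element of least norm in
$\{w\in\K_\ell:\|A^{k+1}w-\yd\|\le\tau\delta\}$, provided that this set is not empty, and
put $x_\ell^\delta:=A^k\widehat w$. This is the usual discrepancy principle for
\eqref{tik}, written in constrained form.
\end{enumerate}
We treat the two cases in turn. The first estimate does not assume \eqref{hyp}.

\begin{proposition}\label{k0}
Let \eqref{type} hold with $s\le2$, and let $k=0$ and $T>0$. Put
$x_T:=(A^*A+T^2I)^{-1}A^*A\xh$. Let $\kappa$ be the larger of the distances of $\xh$ and
$x_T$ from $\K_\ell$ in the norm $\|z\|_T:=(\|Az\|^2+T^2\|z\|^2)^{1/2}$. If
\begin{equation}\label{taucond}
\delta+4\kappa+\rho T^{s+1}\le\tau\delta ,
\end{equation}
then $\|x_\ell^\delta-\xh\|\le3\tau\delta/T$.
\end{proposition}

\begin{proof}
Let $G=(B^*B+T^2I)^{-1}B^*$. Then $x_{T^2,\ell}^\delta=G\yd$ and $\|G\|\le1/(2T)$. By the
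normal equations, $GA\xh$ is the best approximation of $x_T$ from $\K_\ell$ in the norm
$\|\cdot\|_T$. Since $\|\xh-x_T\|\le\rho T^s$ for $s\le2$, we find
\begin{equation}\label{apriori}
T\|GA\xh-\xh\|\le\kappa+\rho T^{s+1},\qquad T\|G\yd-\xh\|\le\tau\delta .
\end{equation}
Choose $u\in\K_\ell$ with $\|u-\xh\|_T\le\kappa$. Then $\|\yd-Bu\|\le\delta+\kappa$ and
\[
T\|u-GBu\|\le T\|u-\xh\|+T\|\xh-GA\xh\|+T\|GA(\xh-u)\|\le3\kappa+\rho T^{s+1}.
\]
Furthermore,
\[
T^3(BB^*+T^2I)^{-3/2}Bu=T(BB^*+T^2I)^{-1/2}B\,(u-GBu),
\]
and the norm of this element is at most $T\|u-GBu\|$. Writing $\yd=Bu+(\yd-Bu)$, we see
from \eqref{taucond} that $D(T^2)\le\tau\delta$. Hence $\widehat\alpha\ge T^2$. For
$\alpha<\widehat\alpha$,
\[
\Bigl\|\frac{d}{d\alpha}x_{\alpha,\ell}^\delta\Bigr\|
=\|B^*(BB^*+\alpha I)^{-2}BB^\dagger\yd\|\le\alpha^{-3/2}D(\alpha)\le\alpha^{-3/2}\tau\delta .
\]
Integration from $T^2$ to $\widehat\alpha$ gives $\|x_\ell^\delta-G\yd\|\le2\tau\delta/T$.
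The claim now follows from \eqref{apriori}.
\end{proof}

\begin{remark}\label{remh}\rm
The moment inequality gives $\|(I-\Pi_\ell)|A|^s\|\le h_\ell^{\min\{s,1\}}$. Both $\xh$ and
$x_T$ satisfy the source condition in \eqref{type}, so
$\kappa\le\rho(h_\ell+T)h_\ell^{\min\{s,1\}}$. Let $h_\ell=O(\delta)$ and $\tau>1$, and
define $T$ by $\rho T^{s+1}=(\tau-1)\delta/2$. Then $\kappa=o(\delta)$, and \eqref{taucond}
holds for small $\delta$. For $s=2$ this is the $O(\delta^{2/3})$ bound of \cite{RR}. In the
same way, $h_\ell=O(t^{\max\{s,1\}})$ suffices for large $\tau$, in agreement with
\cite{PV}.
\end{remark}

For $k\ge1$, the role of $h_\ell$ is taken over by the residual and the norm of $w$. Both
are available from the reduced problem.

\begin{proposition}\label{kpos}
Let \eqref{type} and \eqref{hyp} hold, and let $k>s$. Then every $w\in\X$ satisfies
\begin{equation}\label{cert}
\|A^kw-\xh\|\le\frac Ct\Bigl(\delta+\|A^{k+1}w-\yd\|+t^{k+1}\|w\|\Bigr).
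\end{equation}
With $Q$ from Corollary \ref{corQ}, the element $w_*:=Q^{k+1}\yd$ satisfies
\begin{equation}\label{wstar}
\|A^{k+1}w_*-\yd\|+t^{k+1}\|w_*\|\le C\delta .
\end{equation}
\end{proposition}

\begin{proof}
Let $e=\yd-A\xh$ and $Z=I-(I-R)^{k+1}$. The operator $Z$ is the product of $R$ and a
polynomial in $R$ of norm at most $C$. We have
\begin{align*}
\yd-A^{k+1}w_*&=ZA\xh+Ze,\\
w_*&=(I-R)Q^k\xh+Q^{k+1}e,\\
\xh-A^kw_*&=Z\xh-(I-R)^kQe .
\end{align*}
By Corollary \ref{corQ} and $\rho t^{s+1}=\delta$, the three norms are at most $C\delta$,
$C\delta/t^{k+1}$, and $C\delta/t$, respectively. This proves \eqref{wstar}. Next, the
identity
\[
A^k=(AR)^k+(I+R+\cdots+R^{k-1})QA^{k+1}
\]
yields the Landau--Kolmogorov type inequality
$\|A^kz\|\le C(t^k\|z\|+t^{-1}\|A^{k+1}z\|)$. Apply it to $z=w-w_*$ and add the bound for
$\xh-A^kw_*$ to obtain \eqref{cert}.
\end{proof}

We can now prove the main result.

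\begin{theorem}\label{main}
Let $s=2\nu>0$ and $M\ge1$, and suppose that
\[
k=0\ \mbox{ and }\ \nu\le1/2,\qquad\mbox{or}\qquad k>2\nu .
\]
There are constants $\tau_0$ and $C$, depending only on $M$, $\nu$, and $k$, with the
following properties. Let $\|A\|\le1$, $0<\delta<\rho$, and $\tau\ge\tau_0$. Assume
\eqref{type} and \eqref{hyp}, with $t$ given by \eqref{tdef}, and put
\[
\ell_*:=(k+1)\bigl(\lfloor1/(2\nu)\rfloor+3\bigr)\,d_M(A;t).
\]
\begin{enumerate}
\item[{\rm(a)}] For every $\ell\ge\ell_*$, the solution $x_\ell^\delta$ is defined and
\begin{equation}\label{rate}
\|x_\ell^\delta-\xh\|\le C\tau\,\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)} .
\end{equation}
\item[{\rm(b)}] Let $k>2\nu$ and $\alpha=t^{2k+2}$. The first $\ell$ with
$J_\alpha(w_{\alpha,\ell})\le\tau^2\delta^2$ is at most $\ell_*$. For this and every larger
$\ell$, the element $x_{\alpha,\ell}^\delta$ satisfies the bound \eqref{rate}.
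\end{enumerate}
Both statements hold for every $A^{[m]}$, with the same $\tau_0$, $C$, and $\ell_*$.
\end{theorem}

\begin{proof}
Let $k=0$ and $s\le1$. The element $u=Q\yd$ lies in $\K_{\ell_*}$. With $e=\yd-A\xh$,
\[
\xh-u=R\xh-Qe,\qquad A(\xh-u)=AR\xh-(I-R)e .
\]
Corollary \ref{corQ} gives $\|\xh-u\|_t\le C\delta$. Since $s\le1$, we also have
\[
\|\xh-x_t\|_t\le\rho\sup_{\lambda\ge0}\frac{t^2\lambda^s}{(\lambda^2+t^2)^{1/2}}
\le\rho t^{s+1}=\delta .
\]
Thus $\kappa\le C\delta$ for $T=t$ and all $\ell\ge\ell_*$. So \eqref{taucond} holds if
$\tau_0$ is large enough, and (a) follows from Proposition \ref{k0}.

Let $k>s$. Then $w_*\in\K_{\ell_*}$. Take $\tau_0>1$ larger than the constant in
\eqref{wstar}. For $\ell\ge\ell_*$, the element $w_*$ satisfies the constraint in (ii).
Hence $\|\widehat w\|\le\|w_*\|$, and (a) follows from \eqref{cert} and \eqref{wstar}. In
(b), inequality \eqref{wstar} gives $J_\alpha(w_*)\le\tau^2\delta^2$. The minimum of
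$J_\alpha$ over $\K_\ell$ does not increase with $\ell$, and \eqref{cert} gives the error
bound whenever this minimum is at most $\tau^2\delta^2$.

The last statement holds because $d_M(A^{[m]};T)\le d_M(A;T)$.
\end{proof}

The stopping rule in (b) uses $\rho$ and $\nu$, but not the numbers $d_M(A;T)$.

\begin{remark}\label{nec}\rm
The hypothesis of Theorem \ref{main} is necessary. Indeed, $x_\ell^\delta\in\K_{\ell+k}$.
So if \eqref{rate} holds for some $\ell$, all $m$, and all pairs of type $(\rho,\delta)$,
then $d_{M'}(A;t)\le\ell+k$ with $M'=\max\{1,C\tau\}$. Consider order optimality for all
$A^{[m]}$, with a constant that is independent of $m$ and a dimension that depends only on
$\delta/\rho$. In this sense, and for $k$ as in the theorem, the following are equivalent:
some Krylov method is order optimal; $A$ is admissible; the method \eqref{tik} is order
optimal.

There are two cases in which several right-hand sides need not be mentioned. One is that
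$A$ is normal, by Proposition \ref{linear}. The other concerns a class of operators that
contains $A^{[m]}$ whenever it contains $A$. Classes defined by the numerical range, by
resolvent bounds, or by an inequality $\|A^*x\|\le c\|Ax\|$ are of this kind. Suppose that
some Krylov method has error at most $M\delta/t$ with dimension $d(t)$ throughout the
class, for a single right-hand side. Then $d_M(A;t)\le d(t)$ for every member, and Theorem
\ref{main} applies.
\end{remark}

The equivalence remains true if the dimension may depend on the data in any way.

\begin{corollary}\label{closure}
Replace \eqref{hyp} by the assumption that, for $T\in\T$, the inequality \eqref{oracle}
holds with $\bigcup_\ell\K_\ell(A^{[m]},\yd)$ in place of $\K_\ell(A^{[m]},\yd)$. Then,
after enlarging $\tau_0$ and $C$, the bound \eqref{rate} holds for all $\ell$ beyond some
index that depends on the data.
\end{corollary}

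\begin{proof}
Fix $T\in\T$ with $T<1$. The proof of \eqref{finite} applies to the space of all
polynomials. So for every finite set $F$ of unit vectors in $\X^2$, there is a polynomial
$p_F$ with $\|L(p_F(A))z\|\le2M$ for $z\in F$. Take an ultrafilter on the collection of
these sets that contains all families $\{F:F\supset F_0\}$. For each $e\in\X$, the elements
$p_F(A)e$ are bounded on such a family, and hence they have a weak limit $P_Te$ along the
ultrafilter.

The operator $P_T$ is linear and satisfies \eqref{filter} with $2M$. It preserves every
closed invariant subspace of $A$, and it commutes with every bounded operator that commutes
with $A$. In particular, $A$ and the operators $P_T$ commute with each other. The norm
bounds in Proposition \ref{improve}, Corollary \ref{corQ}, and Proposition \ref{kpos}
therefore remain valid. The elements $Q\yd$ and $Q^{k+1}\yd$ lie in the closure of
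$\bigcup_\ell\K_\ell$. In the proof of Theorem \ref{main}(a), replace them by elements of
some $\K_\ell$ at distance at most $\delta$.
\end{proof}

Finally, we add the discretization error.

\begin{corollary}\label{cordisc}
Let $\nu$, $k$, and $\tau_0$ be as in Theorem \ref{main}, and let \eqref{type} hold with
$\delta<\rho$. Assume that $c_s\rho\eta_n\le\delta$ and that $A_n$ satisfies \eqref{hyp}.
Let $x_{n,\ell}^\delta$ be computed from $A_n$ and $y_n^\delta$, with $\tau\ge2\tau_0$ and
$\ell\ge(k+1)q\,d_M(A_n;t)$. Then
\[
\|x_{n,\ell}^\delta-\xh\|\le C\tau\,\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)} .
\]
If $A$ satisfies \eqref{hyp} and $\eta_n\to0$, then for all sufficiently large $n$ the
assumptions hold with $4M$ in place of $M$, and $d_{4M}(A_n;t)\le d_M(A;t)$. The required
number of steps is then bounded independently of $n$.
\end{corollary}

\begin{proof}
By Proposition \ref{disc}, the pair $(x_n,y_n^\delta)$ is of type $(2\rho,2\delta)$ for
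$A_n$. This type has the same value of $t$. Apply Theorem \ref{main} with the safety factor
$\tau/2$, and add $\|\xh-x_n\|\le c_s\rho t^s$.

For the second part, let $p(A)$ be one of the finitely many filters $P_T$ with $T<1$. We
have $p(A_n)\to p(A)$ and $|A_n|^s\to|A|^s$ in norm. So $p(A_n)$ is a $2M$-filter for $A_n$
when $n$ is large, and Proposition \ref{linear} applies.
\end{proof}

\section{Examples}\label{sec5}
We estimate $d_M(A;t)$ for three families of operators, and then show that the restriction
on $\nu$ for $k=0$ is needed. Throughout, $0<t<1$, and constants are independent of $t$.

\begin{example}\label{exnormal}\rm
Let $A$ be normal, and let $\Omega$ be the unbounded component of its resolvent set.
\emph{If $0\in\overline\Omega$, then $A$ is admissible for every $s$, with $M$ depending
only on $s$. Otherwise $A$ is not admissible for any $s$.} The first case includes all
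self-adjoint operators and all compact normal operators. It also includes the convolution
operators on $L_2({\mathbb R}^d)$ for which the range of the symbol does not enclose the
origin in this sense. These are not compact unless they vanish, so $h_\ell$ does not tend to zero for them.

Let $N=\lceil s\rceil$ and $0\in\overline\Omega$. Since $\Omega$ is open and connected, it
contains a simple polygonal arc $\Gamma\subset\{t\le|z|\le2t\}$ that joins the two boundary
circles. Let $f$ map the complement of $\Gamma$ in the Riemann sphere conformally onto the
unit disk, with $f(\infty)=0$. The capacity of a continuum is at least a quarter of its
diameter, and $-\log|f|$ is the Green function with pole at infinity; see
\cite[Chapters 4 and 5]{Ra}. With the equilibrium measure $\mu$ of $\Gamma$, we get
\[
-\log|f(0)|=\int\log|\zeta|\,d\mu(\zeta)-\log{\rm cap}\,\Gamma\le\log(2t)-\log(t/4)=\log8 .
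\]
The Schwarz lemma gives $|f(z)|\le\min\{1,2t/|z|\}$. Hence $r=(f/f(0))^N$ satisfies
$|r|\le8^N$ and $|r(z)|\,|z|^s\le16^Nt^s$. The function $g(z)=(1-r(z))/z$ is holomorphic
off $\Gamma$, and $|g|\le(1+8^N)/t$; for $|z|<t$ this follows from the Schwarz lemma again.
The compact set ${\mathbb C}\setminus\Omega$ has a connected complement and does not meet
$\Gamma$. By Runge's theorem, $g$ is a uniform limit of polynomials on this set. This yields
a $(16^N+1)$-filter at level $t$.

Now suppose that a disk $|z|\le c$ does not meet $\Omega$. Let $p(A)$ be an $M$-filter at
level $t$ and $r(z)=1-zp(z)$. The boundary of $\Omega$ lies in the spectrum $\sigma(A)$, so
the maximum principle gives
\[
c^N\le\max_{|z|=c}|z^Nr(z)|\le\max_{z\in\sigma(A)}|z|^s|r(z)|\le Mt^s .
\]
This is impossible for small $t$. $~~\Box$
\end{example}

The next two examples use the Fej\'er polynomials
\[
F_N(z):=\frac{2\,(1-{\rm Ch}_N(1-z/2))}{N^2z},\qquad F_N(0)=1,
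\]
where ${\rm Ch}_N$ is the Chebyshev polynomial of degree $N$. The numerator is bounded,
uniformly in $N$, at all complex $z$ within distance $2N^{-2}$ of $[0,4]$. Using the maximum
principle near the origin, we get $|F_N(z)|\le C(1+N^2|z|)^{-1}$ there. Cauchy's estimates
then give, for fixed integers $b\ge1$ and $i\ge0$,
\begin{equation}\label{fejer}
|(F_N^{\,b})^{(i)}(z)|\le CN^{2i}(1+N^2z)^{-b},\qquad 0\le z\le1 .
\end{equation}

\begin{example}\label{expsd}\rm
Let $A$ be self-adjoint and positive semidefinite. The polynomials used here are classical
in the analysis of conjugate gradient type methods \cite{Ha}. Take $b=\lceil s\rceil$,
$N=\lceil t^{-1/2}\rceil$, and $1-zp(z)=F_N(z)^b$. By \eqref{fejer} with $i=0,1$, the
operator $p(A)$ is a filter at level $t$. So $d_M(A;t)\le Ct^{-1/2}$, where $M$ and $C$
depend only on $s$.

Let $A$ also be compact, with eigenvalues $\lambda_i=i^{-\beta}$, $\beta>0$. Put
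$\mu=t^{\beta/(\beta+2)}$, $N=\lceil t^{-1/(\beta+2)}\rceil$, and
\[
1-zp(z)=F_N(z/\mu)^b\prod_{\lambda_i>\mu}(1-z/\lambda_i).
\]
The product has at most $N$ factors. On $[0,\mu]$, its values lie in $[0,1]$ and its
derivative is at most $N/\mu$ in modulus. Moreover, $t/4\le\mu/N^2\le t$, and
$p(\lambda_i)=1/\lambda_i\le1/t$ for $\lambda_i>\mu$. Hence $p(A)$ is a filter, and
$d_M(A;t)\le Ct^{-1/(\beta+2)}$.

For instance, let $\beta=2$, $\nu=1$, and $\rho=1$. Theorem \ref{main} with $k=3$ gives the
error $O(\delta^{2/3})$ after $O(\delta^{-1/12})$ steps. Since $h_\ell\ge\lambda_{\ell+1}$,
the condition $h_\ell=O(\delta)$ of \cite{RR,BDFR1} needs at least of the order of
$\delta^{-1/2}$ steps, and the condition from \cite{PV} at least of the order of
$\delta^{-1/3}$. $~~\Box$
\end{example}

\begin{example}\label{exvolt}\rm
Let $(Wx)(\xi)=\int_0^\xi x(\zeta)\,d\zeta$ on $L_2(0,1)$, and let $A=W^a$ with an integer
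$a\ge1$. Solving \eqref{eq} means differentiating $a$ times. The operator is quasinilpotent
and not normal. \emph{If $\nu<1/(4a)$, then $A$ is admissible, and for every sufficiently
large fixed $M$ the number $d_M(A;t)$ has the exact order $t^{-1/2}$ as $t\to0$. If
$\nu>1/(4a)$, then no Krylov method is order optimal, even for one right-hand side.} In the
first case, the standard Arnoldi--Tikhonov method is thus order optimal after
$O((\rho/\delta)^{1/(4\nu+2)})$ steps.

\emph{Upper bound.} Let $as<1/2$, $N=\lceil t^{-1/2}\rceil$, and $\varepsilon=N^{-2/a}$.
Write $\varphi(\xi):=F_N(\xi^a)^{a+1}=\sum_ic_i\xi^{ai}$, and define $r$ and $p$ by
$r(z)=1-zp(z)=\sum_ic_i\,(ai)!\,z^i$. Since $W^{ai+1}$ is convolution with
$\xi^{ai}/(ai)!$, we have $Wr(A)x=\varphi*x$. Now $\varphi(0)=1$, and $\varphi^{(i)}(0)=0$
for $0<i<a$. Differentiation gives
\[
r(A)x=x+\varphi'*x,\qquad p(A)x=-\varphi^{(a)}(0)\,x-\varphi^{(a+1)}*x .
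\]
By \eqref{fejer} and the chain rule, for $0\le i\le a+1$,
\[
|\varphi^{(i)}(\xi)|\le C\varepsilon^{-i}(1+\xi/\varepsilon)^{i(a-1)-a(a+1)}
\le C\varepsilon^{-i}(1+\xi/\varepsilon)^{-2}.
\]
Young's inequality yields $\|r(A)\|\le C$, $\|r(A)W\|\le C\varepsilon$, and
$\|p(A)\|\le C\varepsilon^{-a}\le C/t$. In particular, $r(A)$ maps $H_0^1(0,1)$ into
$L_2(0,1)$ with norm at most $C\varepsilon$.

For $as<1/2$, the interpolation space $[L_2,H_0^1]_{as}$ equals $H^{as}$
\cite[Chapter 1, Section 11]{LM}. Moreover, $|A|$ has the same range as $A^*$, so it maps
$L_2$ boundedly into $H^a$. By interpolation, $|A|^s$ maps $L_2$ boundedly into $H^{as}$.
Hence $\|r(A)|A|^s\|\le C\varepsilon^{as}\le Ct^s$, and $p(A)$ is a filter of degree less
than $(a+1)N$.

\emph{Lower bound.} The operator $R$ of Corollary \ref{corQ} is a polynomial in $A$ with
constant term one and degree at most $d:=q\,d_M(A;t)$. Let $\chi$ be smooth, zero near the
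origin, and one on $[1,\infty)$. Put $\varepsilon=t^{1/a}$ and
$\chi_\varepsilon(\xi)=\chi(\xi/\varepsilon)$. Then
$1=(1-\chi_\varepsilon)+A\chi_\varepsilon^{(a)}$, so
\[
\|R1\|\le C\varepsilon^{1/2}+Ct\,\varepsilon^{1/2-a}\le Ct^{1/(2a)} .
\]
On the other hand, $\|R1\|$ is at least the distance of the function $1$ from the span of
$\xi^a,\xi^{2a},\ldots,\xi^{da}$. By the formula for distances from M\"untz spaces
\cite[Chapter 11]{DL}, this distance equals
$\prod_{i=1}^d ai/(ai+1)\ge c\,(d+1)^{-1/a}$. Therefore $d+1\ge c\,t^{-1/2}$.

\emph{The case $as>1/2$.} Let $\xh$ be smooth, equal to one near $0$, and zero near $1$.
Then $\xh=(-1)^aA^*A\,\xh^{(2a)}$. The derivative has compact support in $(0,1)$, so this
step can be repeated, and $\xh$ satisfies every source condition. Obtain $\yd$ by setting
$A\xh$ to zero on $(0,\varepsilon)$. For small $\varepsilon$, the noise level is
$\delta=c\,\varepsilon^{a+1/2}$. All elements of all $\K_\ell$ vanish on $(0,\varepsilon)$.
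Their error is thus at least $\varepsilon^{1/2}=c'\delta^{1/(2a+1)}$, while
$1/(2a+1)<s/(s+1)$. A related barrier is known for Lavrentiev regularization \cite{PMH}.
$~~\Box$
\end{example}

\begin{example}\label{exsharp}\rm
\emph{For $k=0$ and $\nu>1/2$, Theorem \ref{main}{\rm(a)} is false, whatever the choice of
$\alpha$ and of the factor in $\ell_*$.} Let $0<\sigma<1/8$, let
$\lambda_5,\ldots,\lambda_n\in(1/2,1)$ be distinct, and put
\[
A=\frac14\begin{pmatrix}1&1\\0&2\end{pmatrix}\oplus
{\rm diag}(\sigma,2\sigma,\lambda_5,\ldots,\lambda_n).
\]
The first block is a fixed diagonalizable matrix with eigenvalues $1/4$ and $1/2$. The
first polynomials of Example \ref{expsd} therefore give $d_M(A;T)\le CT^{-1/2}$ for $T<1$,
with $M$ and $C$ independent of $\sigma$ and $n$. Let $e_1,\ldots,e_n$ be the coordinate
vectors. The solution $\xh=e_1$ satisfies the source condition with $\rho$ depending only
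on $s$.

Let $\pi$ be the monic polynomial with the $n-2$ zeros
$1/4,2\sigma,\lambda_5,\ldots,\lambda_n$. Put $\delta=\sigma^2$ and
\[
\yd=A\xh+\frac\delta2e_4+\frac{\delta}{4n}\sum_{i=5}^ne_i
+\varepsilon\Bigl(\frac{\sigma(e_1+e_2)}{\pi(1/2)}+\frac{e_3}{\pi(\sigma)}\Bigr).
\]
For small $\varepsilon>0$, the noise has norm at most $\delta$. As $\varepsilon\to0$, the
space $\K_{n-2}$ tends to ${\rm span}\{e_1,e_4,\ldots,e_n\}$. Since
$\pi(A)\yd=\varepsilon(\sigma e_1+\sigma e_2+e_3)$, the space $\K_{n-1}$ tends to
${\rm span}\{e_1,\sigma e_2+e_3,e_4,\ldots,e_n\}$. Write the minimizer of the limit problem
as $\xi_1e_1+\xi_2(\sigma e_2+e_3)+\xi_3e_4+\cdots$. The normal equations give
\[
\xi_2=\frac{\alpha\sigma\xi_1}{\frac54\sigma^2+\alpha(1+\sigma^2)},\qquad
\xi_3=\frac{\sigma^3}{4\sigma^2+\alpha}.
\]
If $\alpha\le\sigma^2$, then $\xi_3\ge\sigma/5$. If $\alpha\ge\sigma^2$, then
$|\xi_1|\le1/2$ or $|\xi_2|\ge\sigma/5$. In every case the error is at least $\sigma/5$.

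Since $A$ is invertible, the minimizer depends continuously on the subspace and the data,
uniformly for $\alpha\in[0,\infty]$. For small $\varepsilon$, we thus have
$\|x_{\alpha,n-1}^\delta-\xh\|\ge\delta^{1/2}/6$ for all $\alpha$. Here $n$ is arbitrarily
large, and $\delta^{s/(s+1)}=o(\delta^{1/2})$ for $s>1$. $~~\Box$
\end{example}

\section{Conclusion and open questions}\label{sec6}
The Arnoldi--Tikhonov method does not need an accurate low-rank approximation of the
operator. It is order optimal as soon as the Krylov subspaces allow this uniformly in the
number of right-hand sides, and it then needs at most a fixed multiple of the least
possible dimension. For $\nu>1/2$, the range restricted functional \eqref{tik} takes the
place of the standard one.

Several points are not settled here. For an individual nonnormal operator, we do not know
whether \eqref{oracle} with $m=1$ is sufficient. The threshold $\tau_0$ depends on $M$, so
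the parameter rules require a bound for this constant. The index from which on the second
part of Corollary \ref{cordisc} applies is not quantified. Finally, Example \ref{exvolt}
does not cover the borderline $\nu=1/(4a)$.

\end{document}
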